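# ON THE COMPLEXITY OF MAX-MIN PROBLEMS WITH SEVERAL BILINEAR RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the max-min, over two polytopes, of a fixed rational function $\varphi$ of several bilinear functions whose values lie in a fixed polytope. We assume that $\nabla\varphi\ne0$ and that the Hessian of $\varphi$ along its level sets has constant numbers $p$ of negative and $q$ of positive eigenvalues. The gap version of the problem is then in P, NP-complete, coNP-complete or $\Sigma_2^{\rm P}$-complete, according to which of $p,q$ vanish. For $p,q\ge1$, a parametrical procedure reaches accuracy $\varepsilon$ with $2^{O(\varepsilon^{-p/2})}$ linear programs. For a sum of a fixed number $k\ge2$ of ratios of positive bilinear functions, with no restriction on their range, we reach relative accuracy $\varepsilon$ in time $(L/\varepsilon)^{O(\varepsilon^{1-k})}$, where $L$ is the input length. Both exponents have optimal order under the Exponential Time Hypothesis.

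## 1. Introduction

This paper asks how far beyond a single ratio the parametrical approach to max-min problems can be carried, and at what cost. The method of Dinkelbach [7] was extended to fractional max-min problems by Ţigan [19]; related procedures are due to Schroeder [17] and to Crouzeix, Ferland and Schaible [5]. For one bilinear ratio, every auxiliary problem is a linear program. The paper [19] ends with a special problem in which a second term is added to the ratio. This suggests the problem

$$\max_{x\in X}\ \min_{y\in Y}\ \sum_{i=1}^k\frac{f_i(x,y)}{g_i(x,y)},\tag{1.1}$$

with $f_i,g_i$ bilinear, and more generally the max-min of a fixed rational function $\varphi$ of several bilinear functions.

With only one player these problems are well understood (see [16]). They are NP-hard already for two ratios [13], and for fixed $k$ and positive data they have fully polynomial approximation schemes [6], [14]. With two players, the robust fractional programs of Gorissen [9] have one ratio, and general polynomial problems have been approached by hierarchies of relaxations [1]. We know of no earlier polynomial-time approximation scheme for (1.1), even for $k=2$.

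We show that the second player changes the answer, and that the cost is determined by the signs of the principal curvatures of the level sets of $\varphi$.

Section 2 states the problem and the assumptions: the bilinear functions range in a fixed polytope, $\nabla\varphi\neq0$, and the numbers $p$ and $q$ of negative and positive curvatures are constant.

In Section 3 the real parameter of [19] is replaced by a finite set of affine functions. The main result of that section bounds the number of such sets that have to be tried. Section 4 gives the resulting procedure, which for $p\ge1$ solves $2^{O(\varepsilon^{-p/2})}$ linear programs.

Section 5 shows that for $p,q\ge1$ the order of this exponent cannot be improved. This holds unconditionally for deterministic procedures that see $X$ only through auxiliary problems, and for all deterministic algorithms under the Exponential Time Hypothesis (ETH). The section ends with a classification into four complexity classes (Theorem 5.4).

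The last two sections treat fractional objectives. In Section 6 we prove that, unless P = NP, functions of a single ratio are the only rational $\varphi$ for which the gap version of the problem is solvable in polynomial time. We also show that (1.1), with fixed $k\ge2$ and data in a fixed range, is $\Sigma_2^{\rm P}$-complete and has optimal exponent $\varepsilon^{-(k-1)/2}$. In Section 7 we give an approximation scheme for (1.1) with arbitrary positive data. Its exponent is $\varepsilon^{-(k-1)}$, which is again optimal under ETH.

## 2. Notations, Assumptions and Preliminary Properties

We fix a rational polytope $D\subset R^d$ with nonempty interior and a rational function $\varphi$ with rational coefficients. We assume that, on some open convex set $\Omega\supset D$:

*H*1) $\varphi$ is defined and $\nabla\varphi\neq0$.

*H*2) For every $v\in\Omega$, the restriction of the quadratic form $\nabla^2\varphi(v)$ to the hyperplane $\nabla\varphi(v)^\perp$ has exactly $p$ negative and $q$ positive eigenvalues.

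We call $(p,q)$ the *type* of $\varphi$ on $D$. Every nonconstant rational function satisfies these assumptions on small boxes around any point outside a proper algebraic set. Indeed, outside such a set the gradient is nonzero and the bordered Hessian has constant rank.

An *instance* consists of nonempty rational polytopes $X\subset R^n$ and $Y\subset R^m$, given by inequalities, and a bilinear map $u$ with rational coefficients such that $u(X\times Y)\subseteq D$. As in [19], "bilinear" means affine in each of $x$ and $y$. The binary length of the instance is denoted by $L$. The problem under consideration is:

*MM.* Find

$$V=\max_{x\in X}H(x),\qquad\text{where } H(x)=\min_{y\in Y}\varphi(u(x,y)).\tag{2.1}$$

**Definition 2.1.** *A point $x\in X$ is $\varepsilon$-optimal if $H(x)\ge V-\varepsilon$.*

**Definition 2.2.** *In the gap problem we are given an instance and rational numbers $t$ and $\varepsilon>0$, written in binary. The answer must be "yes" if $V\ge t$ and "no" if $V\le t-\varepsilon$.*

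Complexity classes are understood as classes of promise problems. Unspecified constants, including those built into the algorithms, depend only on $\varphi$ and $D$ (in Section 7, only on $k$). In proving upper bounds we may assume that $\varepsilon$ is a sufficiently small power of $1/2$. We use ETH [11] in the form that 3-SAT with $N$ variables has no deterministic algorithm with running time $2^{o(N)}$.

**LEMMA 2.1.** *Let $v^0\in D$ and $t^0=\varphi(v^0)$. Take affine coordinates $v=(v',z)$, centred at $v^0$, in which $d\varphi(v^0)=dz$. There is a function $\psi_t(v')$, smooth in $(t,v')$, such that for $(t,v)$ near $(t^0,v^0)$*

$$\varphi(v)-t=\theta\,(z+\psi_t(v'))\quad\text{for some }\theta\in[1/2,2].\tag{2.2}$$

*The Hessian of $\psi_t$ has rank $p+q$ everywhere. At $(t^0,0)$ we have $\psi=0$ and $\nabla\psi=0$, and $\nabla^2\psi$ is the restriction of $\nabla^2\varphi(v^0)$ to $z=0$.*

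*Proof.* Define $\psi_t$ implicitly by $\varphi(v',-\psi_t(v'))=t$. The mean value theorem in $z$ gives (2.2). Differentiating the defining identity twice shows that $(\partial\varphi/\partial z)\nabla^2\psi_t$ represents the form in *H*2). ∎

**LEMMA 2.2.** *For a given $x\in X$, a point $y\in Y$ with $\varphi(u(x,y))\le H(x)+\varepsilon$ can be found by solving $O(\varepsilon^{-d})$ linear programs.*

*Proof.* Cover $D$ by cubes whose side is a small multiple of $\varepsilon$. For each cube find, if possible, a point $y\in Y$ with $u(x,y)$ in it, and keep the best of these points. The claim follows because $\varphi$ is Lipschitz on $D$. ∎

## 3. The Auxiliary Problem and the Choice of its Parameters

Let $\Lambda$ be a nonempty finite set of affine functions on $R^d$ with rational coefficients. We associate with it the following nonfractional problem.

*PA*$(\Lambda)$. Find

$$F(\Lambda)=\max_{x\in X}\ \min_{y\in Y}\ \min_{\lambda\in\Lambda}\ \lambda(u(x,y)).\tag{3.1}$$

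For $u=(f,g)$ and $\Lambda=\{v_1-tv_2\}$ this is the auxiliary problem of [19]. The duality argument used there still applies.

**LEMMA 3.1.** *PA$(\Lambda)$ is equivalent to one linear program, of size polynomial in $L$ and in the length of $\Lambda$.*

*Proof.* Write $Y=\{y: Ey\ge e\}$ and $\lambda(u(x,y))=c_\lambda(x)\cdot y+c^0_\lambda(x)$, with $c_\lambda$ and $c^0_\lambda$ affine. By duality, $F(\Lambda)$ is the maximum of $s$ subject to $x\in X$ and

$$\pi_\lambda\ge0,\qquad E^T\pi_\lambda=c_\lambda(x),\qquad s\le e\cdot\pi_\lambda+c^0_\lambda(x)\qquad(\lambda\in\Lambda).\qquad∎$$

Put
$$P(\Lambda)=\{v\in D:\lambda(v)\ge0\text{ for all }\lambda\in\Lambda\}.$$
Then $F(\Lambda)\ge0$ if and only if $u(x,Y)\subseteq P(\Lambda)$ for some $x\in X$. In that case every optimal $x$ in (3.1) has this property. Since the sets $u(x,Y)$ are convex, we are led to the following notion.

**Definition 3.1.** *A list of sets $\Lambda$ is $\varepsilon$-complete if, for every nonempty compact convex set $S\subseteq D$, it contains a set $\Lambda$ with*

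$$S\subseteq P(\Lambda)\subseteq\{v:\varphi(v)>\min\nolimits_S\varphi-\varepsilon\}.\tag{3.2}$$

The entropy bounds for convex sets of Dudley [8] and Bronshtein [2] give such lists of size $2^{O(\varepsilon^{-(d-1)/2})}$ for $d\ge2$. We will replace $d-1$ by $p$.

The first step describes the level sets of $\varphi$ by $p$-parameter families of convex functions. It rests on the classical fact that a graph whose Hessian has constant rank is developable [10]. We prove the form of this fact that we need.

**LEMMA 3.2.** *There are constants $C$ and $\varepsilon_0\in(0,1]$ such that, for every real $t$, there is a family of at most $C$ functions $G:R^d\times[0,1]^p\to R$ with the following properties:*

*a) $G(\cdot,\beta)$ is convex and $C$-Lipschitz;*

*b) $G(v,\beta)-|\beta|^2$ is concave in $\beta$;*

*c) $G(v,\beta)\ge0$ whenever $v\in D$ and $\varphi(v)\ge t$;*

*d) if $v\in D$ and $t-\varepsilon_0\le\varphi(v)\le t$, then there are a member $G$ of the family and a point $\beta^*\in[0,1]^p$ such that*

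$$G(v,\beta)\le\tfrac12(\varphi(v)-t)+|\beta-\beta^*|^2\quad\text{for all }\beta .$$

*Proof.* Fix $v^0\in D$. In Lemma 2.1 choose $v'=(\sigma,w)$, with $\sigma\in R^{q+p}$, so that the Hessian of $\psi$ at the base point is ${\rm diag}(I_q,-I_p,0)$. Near that point the equation $\nabla_\sigma\psi_t(\sigma,w)=\xi$ has a unique solution $\sigma=\sigma_t(\xi,w)$. Consider the partial Legendre transform

$$\chi_t(\xi,w)=\xi\cdot\sigma_t(\xi,w)-\psi_t(\sigma_t(\xi,w),w).$$

It satisfies

$$\nabla_\xi\chi_t=\sigma_t,\qquad \chi_{\xi\xi}=\psi_{\sigma\sigma}^{-1},\qquad \chi_{ww}=-(\psi_{ww}-\psi_{w\sigma}\psi_{\sigma\sigma}^{-1}\psi_{\sigma w}).$$

The Schur complement in the last formula is zero, because $\nabla^2\psi_t$ and $\psi_{\sigma\sigma}$ have the same rank. Hence

$$\ell_t(\xi,v)=z+\xi\cdot\sigma-\chi_t(\xi,w)$$

is affine in $v=(\sigma,w,z)$. As a function of $\xi$, it has the critical point $\xi^*=\nabla_\sigma\psi_t(\sigma,w)$, where its value is $z+\psi_t(\sigma,w)$.

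Write $\xi=(\alpha,\beta)\in R^q\times R^p$. At the base point the Hessian of $\ell$ in $\xi$ is ${\rm diag}(-I_q,I_p)$. We can therefore choose closed cubes $A$ and $B$ about $0$, of side at most $1$, and then a closed ball $U'$ about $v^0$ and a compact interval $I$ about $t^0$, with the following properties. For all $v\in U'$ and $t\in I$, relation (2.2) holds and $\xi^*\in A\times B$. Moreover, on $A\times B$ the function $\ell_t$ is convex in $\beta$, and $\ell_t-|\beta|^2$ is concave in $\xi$.

Put $G^0(v,\beta)=\max_{\alpha\in A}\ell_t(\alpha,\beta,v)$. This function is convex in $v$, and $G^0-|\beta|^2$ is concave in $\beta$. The convex function $\ell_t(\alpha^*,\cdot,v)$ is smallest at $\beta^*$, and the concave function $\ell_t-|\beta-\beta^*|^2$ is largest at $\xi^*$. Thus

$$z+\psi_t(\sigma,w)\le G^0(v,\beta)\le z+\psi_t(\sigma,w)+|\beta-\beta^*|^2.\tag{3.3}$$

Let $U$ be a smaller closed ball about $v^0$ such that $\varphi(U)$ lies in the interior of $I$. Define

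$$G(v,\beta)=\min_{\tilde v\in U}\ (G^0(\tilde v,\beta)+C|v-\tilde v|),\qquad v\in R^d.$$

If $C$ is large enough, independently of $t$ and $\beta$, then $G=G^0$ on $U$, $G\ge G^0$ on $U'$, and $G\ge0$ outside $U'$.

Properties a) and b) follow from the definition of $G$. Property c), and the inequality in d) for $v\in U$, follow from (2.2) and (3.3). All of them are preserved when $B$ is rescaled to $[0,1]^p$, since its side is at most $1$.

Finally, cover $D$ by finitely many balls $U$. For a given $t$, keep the functions $G$ for which $t\in I$. Take $\varepsilon_0$ smaller than each of the distances from $\varphi(U)$ to the complement of the corresponding $I$. ∎

We will need one affine minorant of $G(\cdot,\beta)$ for each $\beta$ in a grid. Rounding each of them separately would cost a factor $\log(1/\varepsilon)$ in the exponent. The next lemma shows that a bounded number of bits per grid point is enough. Coding by second differences is classical [12]; here the norm in which they are small is unknown and has to be coded as well. Sums of sets are Minkowski sums.

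**LEMMA 3.3.** *Fix a cube $Q\subset R^r$ and $c>0$. For $M\ge3$ one can construct, in time $2^{O(M)}$, a list of sequences $(\lambda_1,\dots,\lambda_{M-1})$ of rational points with the following property. Let $K_0,\dots,K_M\subseteq Q$ be compact convex sets, each containing a ball of radius $cM^{-2}$, such that*

$$K_{j-1}+K_{j+1}\subseteq4K_j-2K_j\qquad(0<j<M).\tag{3.4}$$

*Then some sequence in the list satisfies $\lambda_j\in K_j$ for $0<j<M$.*

*Proof.* Put $Z_j=K_j-K_j$. Taking differences in (3.4), we get

$$Z_{j-1}\subseteq6Z_j\qquad(0<j<M).\tag{3.5}$$

For any $\lambda_{j-1}\in K_{j-1}$ and $\lambda_j\in K_j$, relation (3.4) also gives

$$K_{j+1}\subseteq2\lambda_j-\lambda_{j-1}+6Z_j.\tag{3.6}$$

Call a simplex with ordered vertices *good* for a convex body $K$ if it lies in $K$ and has at least half the largest volume of a simplex in $K$. Barycentric coordinates are ratios of signed volumes, so those of the points of $K$ lie in $[-2,2]$. Hence, in the basis formed by the edges at the first vertex of a good simplex,

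$$[-1/r,1/r]^r\subseteq K-K\subseteq[-4,4]^r.\tag{3.7}$$

We choose good simplices for $K_1,\dots,K_{M-1}$ in turn, and take $\lambda_j$ to be the first vertex of the $j$-th one.

For $K_1$ and $K_2$, start from a largest simplex and shrink it towards the centre of the given ball, by a fixed factor close to $1$. Then round its vertices to a rational grid whose mesh is a small multiple of $M^{-2}$. The result still lies in the body. The rounding errors lie in a small multiple of the difference body, so by (3.7) the simplex is still good. Thus $M^{O(1)}$ choices suffice for the first two simplices.

Now let $2\le j\le M-2$. Use coordinates with origin $2\lambda_j-\lambda_{j-1}$ and with the basis given by the $j$-th simplex. By (3.5)–(3.7), the body $K=K_{j+1}$ satisfies

$$K\subseteq[-24,24]^r,\qquad K-K\supseteq[-1/(6r),1/(6r)]^r.\tag{3.8}$$

The compact convex sets satisfying (3.8) have nonempty interior, and they form a compact family in the Hausdorff metric. Each contains in its interior a rational simplex of more than half the largest volume, and this simplex is good for all nearby members of the family. Therefore a finite set of rational simplices, depending only on $r$, contains a good simplex for every member.

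So each further step involves a bounded number of choices, and we list all sequences of choices. Each step applies one of finitely many fixed rational linear maps, so the numbers have $O(M)$ bits. ∎

**THEOREM 3.1.** *Assume H*1) *and H*2).

*i) If $p\ge1$, an $\varepsilon$-complete list can be constructed in time $2^{O(\varepsilon^{-p/2})}$. Its members consist of $O(\varepsilon^{-p/2})$ affine functions.*

*ii) If $p=0$, an $\varepsilon$-complete list can be constructed in time $\varepsilon^{-O(1)}$. Its members consist of $O(1)$ affine functions, with coefficients of $O(\log(1/\varepsilon))$ bits.*

*Proof.* Let $\varepsilon\le\varepsilon_0$, $M=\lceil\sqrt{(2p+6)/\varepsilon}\,\rceil$ and $\eta=M^{-2}$. Let $S\subseteq D$ be nonempty, compact and convex, put $t=\min_S\varphi$, and let $G$ belong to the family of Lemma 3.2.

Given $\beta$, let $\bar v$ minimize $G(\cdot,\beta)$ on $S$. There is a subgradient $s$ at $\bar v$ such that the function $\lambda^0(v)=s\cdot(v-\bar v)$ is nonnegative on $S$. By a) we have $|s|\le C$, and by c) we have $\lambda^0\le G(\cdot,\beta)$.

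Identify affine functions with points of $R^{d+1}$. Fix a cube $Q$ that contains the unit ball about every such $\lambda^0$, and put

$$K(\beta)=\{\lambda\in Q:\ \lambda\ge-\eta\text{ on }S,\quad\lambda\le G(\cdot,\beta)+\eta\text{ on }D\}.$$

This compact convex set contains a ball of radius $c\eta$ about $\lambda^0$, for a constant $c>0$.

Let $|h|=1/M$ and $\lambda^\pm\in K(\beta\pm h)$. By b), the mean $\bar\lambda$ of $\lambda^+$ and $\lambda^-$ is at most $G(\cdot,\beta)+2\eta$ on $D$. Hence $(\bar\lambda+\lambda^0)/2\in K(\beta)$, and

$$\lambda^++\lambda^-=4\cdot\frac{\bar\lambda+\lambda^0}2-2\lambda^0\in4K(\beta)-2K(\beta).\tag{3.9}$$

Suppose that, for every $G$ and every $\beta$ in the grid $\{1/M,\dots,(M-1)/M\}^p$, an element $\lambda_{G,\beta}\in K(\beta)$ has been selected. Let $\Lambda$ consist of the functions $\lambda_{G,\beta}+\eta$. Then $S\subseteq P(\Lambda)$.

If $v\in D$ and $\varphi(v)=t-\varepsilon$, take $G$ and $\beta^*$ from d), and a grid point $\beta$ with $|\beta-\beta^*|^2\le p\eta$. We obtain

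$$\lambda_{G,\beta}(v)+\eta\le-\varepsilon/2+(p+2)\eta<0 .$$

So the convex set $P(\Lambda)$ contains $S$ and misses the level $t-\varepsilon$ of $\varphi$. By connectedness, (3.2) holds.

It remains to list enough selections without knowing $S$ or $t$. For $p\ge1$, split the grid into lines parallel to the first axis. By (3.9), Lemma 3.3 applies on each line. There are at most $CM^{p-1}$ pairs consisting of a function $G$ and a line, so $2^{O(M^p)}$ combinations suffice.

For $p=0$ there is one set $K$ for each $G$. It meets a fixed rational grid in $Q$ whose mesh is a small multiple of $\eta$, and we list all choices of at most $C$ grid points. ∎

For $q=0$ the tangent functions $\lambda_v(\tilde v)=\nabla\varphi(v)\cdot(\tilde v-v)$ suffice. We use the following known criterion [4], [15]. A $C^2$ function with nonvanishing gradient on an open convex set is quasiconcave if its Hessian is everywhere negative semidefinite on the orthogonal complement of the gradient. Thus, for $q=0$ and $v,\tilde v\in\Omega$,

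$$\varphi(\tilde v)\ge\varphi(v)\ \Longrightarrow\ \lambda_v(\tilde v)\ge0.\tag{3.10}$$

Fix a rational polytope $D'\subset\Omega$ that contains $D$ in its interior.

**LEMMA 3.4.** *Let $q=0$, let $\varepsilon\le1$, and let $c>0$ be a sufficiently small rational constant. Let $\Lambda_t$ consist of the constant $1$ and the functions $\lambda_v$ with $v\in D'\cap c\varepsilon\mathbb Z^d$ and $\varphi(v)\le t$. Then*

$$D\cap\{\varphi\ge t\}\subseteq P(\Lambda_t)\subseteq\{\varphi>t-\varepsilon\}.$$

*Consequently, an $\varepsilon$-complete list can be constructed in time $\varepsilon^{-O(1)}$.*

*Proof.* The first inclusion follows from (3.10). For the second, let $\tilde v\in D$ satisfy $\varphi(\tilde v)\le t-\varepsilon$. Let $v$ be a grid point nearest to $\tilde v+c'\varepsilon\nabla\varphi(\tilde v)$. If first $c'$ and then $c$ are chosen small, we have $v\in D'$, $\varphi(v)\le t$ and

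$$\lambda_v(\tilde v)=-c'\varepsilon|\nabla\varphi(\tilde v)|^2+O(c\varepsilon+c'^2\varepsilon^2)<0.$$

For the last assertion, use accuracy $\varepsilon/2$ and let $t$ run over the multiples of $\varepsilon/2$ in a fixed interval. ∎

## 4. The Parametrical Procedure

**Algorithm 1**

*Step* 1. Construct an $(\varepsilon/2)$-complete list, by Lemma 3.4 if $q=0$ and by Theorem 3.1 otherwise.

*Step* 2. For every $\Lambda$ in the list, find an optimal point $x_\Lambda$ of *PA*$(\Lambda)$.

*Step* 3. For every $\Lambda$, use Lemma 2.2 to find $y_\Lambda\in Y$ such that
$$t_\Lambda:=\varphi(u(x_\Lambda,y_\Lambda))\le H(x_\Lambda)+\varepsilon/2 .$$

*Step* 4. Return a point $x_\Lambda$ for which $t_\Lambda$ is largest.

**THEOREM 4.1.** *Under H*1) *and H*2), *Algorithm* 1 *returns an $\varepsilon$-optimal point. Its running time is $2^{O(\varepsilon^{-p/2})}L^{O(1)}$ if $p,q\ge1$, and $(L/\varepsilon)^{O(1)}$ if $pq=0$.*

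*Proof.* Let $x^*$ be optimal for *MM*, and apply Definition 3.1 to $S=u(x^*,Y)$. The resulting $\Lambda$ has $F(\Lambda)\ge0$. Hence $u(x_\Lambda,Y)\subseteq P(\Lambda)$, and $t_\Lambda\ge H(x_\Lambda)>V-\varepsilon/2$. The returned point $x$ therefore satisfies $H(x)\ge t_\Lambda-\varepsilon/2>V-\varepsilon$. The time bounds follow from the sizes of the lists and from Lemmas 2.2 and 3.1. ∎

*Remark* 4.1. The count of auxiliary problems uses only the convexity of the sets $u(x,Y)$. It remains valid in the general setting of [19], with compact $X$, continuous $u$ and a continuous compact-valued constraint $y\in T(x)$, provided that the sets $u(x,T(x))\subseteq D$ are convex. The problems in Steps 2 and 3 need not then be linear programs.

**THEOREM 4.2.** *Under H*1) *and H*2), *the gap problem belongs to $\Sigma_2^{\rm P}$. It belongs to* NP *if $p=0$, and to* coNP *if $q=0$. If $p=q=0$, it belongs to* P, *and an $\varepsilon$-optimal point can be found with $O(\log(1/\varepsilon))$ linear programs.*

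*Proof.* The function $\varphi\circ u$ has a Lipschitz constant $2^{L^{O(1)}}$. Points of $X$ and $Y$ can be approximated by rounding the coefficients of convex combinations of vertices. So the gap problem is decided by asking whether some $x\in X$ of polynomial length satisfies $\varphi(u(x,y))\ge t-\varepsilon/2$ for all $y\in Y$ of polynomial length. This is a $\Sigma_2^{\rm P}$ question.

Let $p=0$. A certificate for "yes" is a set $\Lambda$, of the size given in Theorem 3.1 ii), such that $F(\Lambda)\ge0$ and $\varphi>t-\varepsilon$ on $P(\Lambda)$. It exists if $V\ge t$, and it implies $V>t-\varepsilon$. The first condition is checked by Lemma 3.1. The second is a first-order formula of bounded size in $t$, $\varepsilon$ and the coefficients of $\Lambda$. By Tarski's theorem it is equivalent to a fixed quantifier-free formula, which can be evaluated in polynomial time.

Let $q=0$. Consider the inequalities $\lambda(u(x,y))\ge0$, where $\lambda\in\Lambda_t$ and $y$ is a vertex of $Y$. They are linear in $x$. By Lemma 3.4 they have a common solution in $X$ if $V\ge t$, and none if $V\le t-\varepsilon$. In the second case, Helly's theorem gives at most $n+1$ of them with no common solution in $X$. These form a certificate for "no".

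Let $p=q=0$. Applying (3.10) to $\varphi$ and $-\varphi$, and using continuity, we see that

$$\lambda_v(\tilde v)\ \text{ has the sign of }\ \varphi(\tilde v)-\varphi(v).\tag{4.1}$$

Thus $F(\{\lambda_v\})\ge0$ if and only if $V\ge\varphi(v)$, and in that case the optimal point has $H(x)\ge\varphi(v)$. Being both quasiconcave and quasiconvex, $\varphi$ attains its minimum and its maximum over $D$ at vertices. Bisection on $v$ along the segment joining these two vertices proves the last assertion. ∎

## 5. Lower Bounds and the Classification Theorem

We apply Lemma 2.1 at a rational interior point $v^0$ of $D$, with $t=t^0$, in rational coordinates that diagonalize the Hessian of $\psi=\psi_{t^0}$ at $0$. We keep $z$, the $p$ coordinates $b$ on which this Hessian is negative and, if $q\ge1$, one coordinate $a$ on which it is positive. The other coordinates are set to zero. Then

$$\psi(a,b)=\mu a^2-\sum_{i=1}^p\nu_ib_i^2+O(|a|^3+|b|^3),\tag{5.1}$$

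with positive rational $\mu$ and $\nu_i$. We denote by $\Delta_N$ the simplex of probability vectors in $R^N$.

**LEMMA 5.1.** *Let $p,q\ge1$. In time $N^{O(1)}$ one can construct a rational number $\varepsilon_N=\Theta(N^{-2/p})$ and a bilinear map $u:[-1,1]^N\times\Delta_N\to D$ such that, with $Y=\Delta_N$:*

*i) $H(x)\ge t^0-\varepsilon_N$ for all $x\in\{-1,1\}^N$;*

*ii) $H(x)\le t^0-3\varepsilon_N$ whenever $|x_j|\le1/3$ for some $j$.*

*Proof.* By (5.1) there are positive rational constants $c_1,C_1$ such that, on a small box about $0$,

$$\psi_{aa}\ge2c_1,\qquad\nabla^2\psi\preceq{\rm diag}(2C_1,-2c_1I_p).\tag{5.2}$$

Choose a rational $\delta=\Theta(N^{-1/p})$ and rational points $b^1,\dots,b^N$ so that all $(\pm\delta,b^j)$ lie in the box and

$$c_1|b^j-b^l|^2\ge4C_1\delta^2\qquad(j\ne l).\tag{5.3}$$

Let $\zeta_j(s)$ be the affine function that agrees with $\psi(\delta s,b^j)$ at $s=\pm1$. In the coordinates $(a,b,z)$ put

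$$u(x,y)=\sum_jy_j\,(\delta x_j,\ b^j,\ -\zeta_j(x_j)).$$

If the box is small enough, these points lie in the interior of $D$ and (2.2) applies to them.

Let $x\in\{-1,1\}^N$, and write $u(x,y)=(a,b,z)$. Taylor's formula at $(a,b)$, together with (5.2) and (5.3), gives

$$z+\psi(a,b)=\psi(a,b)-\sum_jy_j\psi(\delta x_j,b^j)\ge\sum_{j<l}y_jy_l\left(c_1|b^j-b^l|^2-C_1\delta^2(x_j-x_l)^2\right)\ge0.$$

Hence $H(x)\ge t^0$.

For arbitrary $x$, at the $j$-th vertex of $\Delta_N$ we have $z+\psi\le-c_1\delta^2(1-x_j^2)$, by the first inequality in (5.2). Put $\varepsilon_N=c_1\delta^2/9$. By (2.2), $H(x)\le t^0-4\varepsilon_N$ if $|x_j|\le1/3$.

Finally, replace the coefficients of the $\zeta_j$ by rational approximations that change $\varphi\circ u$ by at most $\varepsilon_N$ and keep the range of $u$ in $D$. They are found by bisection in $z$. ∎

In particular, if $X\subseteq[-1,1]^N$ contains a vertex of the cube, then every $\varepsilon_N$-optimal point has $|x_j|>1/3$ for all $j$.

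**THEOREM 5.1.** *Let $p,q\ge1$. Under ETH, no algorithm finds an $\varepsilon$-optimal point in time $2^{o(\varepsilon^{-p/2})}L^{O(1)}$. Unless* P = NP, *none does so in time $(L/\varepsilon)^{O(1)}$.*

*Proof.* Take a formula with $N$ variables and three literals in each clause, and represent the literals by $\pm x_j$. Let $X$ consist of the points of $[-1,1]^N$ at which the sum of the literals of each clause is at least $-1$. This polytope contains $0$ and all satisfying assignments.

If $x\in X$ and all $|x_j|>1/3$, then each clause has a positive literal. So, if the formula is satisfiable, the signs of any $\varepsilon_N$-optimal point satisfy it. Since $\varepsilon_N^{-p/2}=\Theta(N)$, both claims follow. ∎

The next bound needs no complexity assumption. It applies in particular to Algorithm 1.

**THEOREM 5.2.** *Let $p,q\ge1$. Consider a deterministic procedure that knows $u$ and $Y$, but learns about the polytope $X$ only by receiving $F(\Lambda)$ and an optimal point of PA$(\Lambda)$, for adaptively chosen sets $\Lambda$ of any size. If it always returns an $\varepsilon$-optimal point, then in the worst case it solves $2^{\Omega(\varepsilon^{-p/2})}$ auxiliary problems.*

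*Proof.* Use Lemma 5.1 with $N=\Theta(\varepsilon^{-p/2})$ divisible by $3$ and $\varepsilon_N\ge\varepsilon$. Put

$$X_0=\Big\{x\in[-1,1]^N:\sum_j|x_j|\le N/3\Big\},\qquad X_s={\rm conv}(X_0\cup\{s\})\quad(s\in\{-1,1\}^N).$$

Run the procedure on $X_0$. Each auxiliary problem maximizes a concave function defined on all of $R^N$. At the returned maximizer $x'$ this function has a supergradient $c$ with $c\cdot x'=\max_{X_0}c\cdot x$. The answer is also correct for $X_s$ whenever $c\cdot s\le c\cdot x'$.

We estimate the proportion of vectors $s$ for which this inequality fails. By symmetry assume $c_1\ge\dots\ge c_N\ge0$, and put $\gamma=c_{N/3}$. Then $c\cdot x'=\sum_{j\le N/3}c_j$, and $c\cdot s>c\cdot x'$ implies

$$\sum_{j>N/3}c_js_j>\gamma\sum_{j\le N/3}(1-s_j).$$

This forces $\gamma>0$ and $\sum_j\min(1,c_j/\gamma)s_j>N/3$. By Hoeffding's inequality, the proportion is at most $e^{-N/18}$.

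If fewer than $e^{N/18}$ problems are solved, all the answers are therefore correct for some $X_s$. The output lies in $X_0$, so it has a coordinate with $|x_j|\le1/3$. It is not $\varepsilon$-optimal for $X_s$. ∎

For the gap problem we use a variant of a construction of Matsui [13]. Let $W_N$ be the polytope of points $w=((s_i),(s_{ij}))$ with $s\in[0,1]^N$, $s_{ii}=s_i$ and

$$\max(0,s_i+s_j-1)\le s_{ij}\le\min(s_i,s_j)\qquad(i\ne j).$$

Define

$$A(w)=\sum_i4^{-i}s_i,\qquad Z(w)=\sum_{i,j}4^{-i-j}s_{ij},\qquad J(w)=Z(w)-A(w)^2 .$$

**LEMMA 5.2.** *On $W_N$ we have $J(w)\ge\frac13\,16^{-N}\sum_is_i(1-s_i)$. If $s\in\{0,1\}^N$, then $J(w)=0$.*

*Proof.* Considering separately $s_i+s_j\le1$ and $s_i+s_j>1$, we see that both $s_{ij}-s_is_j$ and $s_{ji}-s_is_j$ are at least $-s_i(1-s_i)$. We use this for $i<j$. Since $2\sum_{j>i}4^{-i-j}\le\frac23\,16^{-i}$, we get $J\ge\frac13\sum_i16^{-i}s_i(1-s_i)$. For binary $s$ the constraints force $s_{ij}=s_is_j$. ∎

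**THEOREM 5.3.** *The gap problem is $\Sigma_2^{\rm P}$-hard if $p,q\ge1$. It is* coNP*-hard if $p\ge1$, and* NP*-hard if $q\ge1$.*

*Proof.* Let $\Psi$ be a formula with $N$ variables and three literals in each clause. Let $W_\Psi$ be the part of $W_N$ on which the literals ($s_i$ or $1-s_i$) of each clause have sum at least $1$. It is nonempty, since all $s_i$ may equal $1/2$. By Lemma 5.2, for every $w\in W_\Psi$,

$$\text{either the rounding of $s$ satisfies $\Psi$ and no $s_i$ lies in }[\tfrac13,\tfrac23],\quad\text{or }J(w)\ge\tfrac2{27}16^{-N}.\tag{5.4}$$

Let $p,q\ge1$. It is $\Sigma_2^{\rm P}$-complete to decide whether some assignment of the first $N_1$ variables has no extension satisfying $\Psi$ [18]. Take $X=W_{N_1}$, with first coordinates $s_i$, and $Y=W_\Psi$, with first coordinates $s'_i$. Put

$$\kappa=16^{-N}\min(\mu,\nu_1)/9,\qquad\pi(x,y)=\sum_{i\le N_1}\big(s_i(1-s_i')+(1-s_i)s_i'\big).$$

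Let $V_0$ be the max-min value of

$$h_0(x,y)=-\mu J(x)+\nu_1J(y)+\kappa\pi(x,y).$$

Suppose that an assignment without a satisfying extension exists, and let $x$ encode it. For any $y$, the first alternative in (5.4) gives $\pi\ge2/3$, and the second gives $\nu_1J(y)\ge2\kappa/3$. Hence $V_0\ge2\kappa/3$.

Suppose that no such assignment exists. Given $x$, let $y$ encode a satisfying extension of the rounding of $s$. Then $J(y)=0$ and
$$\pi\le2\sum_is_i(1-s_i)\le6\cdot16^NJ(x).$$
Hence $V_0\le0$.

Now define a bilinear map $u$ by

$$a=\delta A(x),\qquad b=(\delta A(y),0,\dots,0),\qquad z=\delta^2\big(-\mu Z(x)+\nu_1Z(y)+\kappa\pi(x,y)\big).$$

The functions $A$, $Z$ and $\kappa\pi$ are bounded independently of $N$. By (5.1),
$$z+\psi(a,b)=\delta^2(h_0+O(\delta)).$$
Take $\delta$ to be a sufficiently small constant multiple of $\kappa$. Then $u$ takes values in $D$. By (2.2), $V\ge t^0+\delta^2\kappa/4$ in the first case and $V\le t^0+\delta^2\kappa/8$ in the second. All numbers have polynomial length, so the first claim is proved.

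The other two claims concern one player only. For $p\ge1$, let $X$ be a point, $Y=W_\Psi$ and $h_0=\nu_1J(y)$. For $q\ge1$, let $Y$ be a point, $X=W_\Psi$ and $h_0=-\mu J(x)$. If $\Psi$ is satisfiable, then $V_0=0$. Otherwise, by (5.4), $V_0\ge\frac2{27}\nu_116^{-N}$ in the first case and $V_0\le-\frac2{27}\mu16^{-N}$ in the second. The same scaling, with the absent terms omitted, completes the proof. ∎

Theorems 4.1, 4.2, 5.1 and 5.3 together give the classification.

**THEOREM 5.4.** *Let $\varphi$ and $D$ be fixed and satisfy H*1) *and H*2). *Then the complexity of MM is as follows.*

| Type | Gap problem | Time for an $\varepsilon$-optimal point |
|---|---|---|
| $p=q=0$ | in P | $(L+\log(1/\varepsilon))^{O(1)}$ |
| $p=0,\ q\ge1$ | NP-complete | $(L/\varepsilon)^{O(1)}$ |
| $p\ge1,\ q=0$ | coNP-complete | $(L/\varepsilon)^{O(1)}$ |
| $p,q\ge1$ | $\Sigma_2^{\rm P}$-complete | $2^{O(\varepsilon^{-p/2})}L^{O(1)}$ |

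*In the last row, under ETH, $O(\varepsilon^{-p/2})$ cannot be replaced by $o(\varepsilon^{-p/2})$.*

## 6. Fractional Objectives with Data in a Fixed Range

We first show that the top row of the table is, up to a change of the scale of values, the bilinear fractional problem of [19].

**THEOREM 6.1.** *If $\varphi$ has type $(0,0)$, then $\varphi=\Theta(\ell_1/\ell_2)$, where $\ell_1,\ell_2$ are real affine functions and $\Theta$ is a rational function of one variable.*

*Proof.* We may assume $d\ge2$. Write $\varphi(v)=P(1,v)/Q(1,v)$, where $P$ and $Q$ are coprime forms of the same degree. By (4.1), for each $v\in\Omega$ the form $P-\varphi(v)Q$ vanishes on an open part of the homogenized hyperplane $\lambda_v=0$, and hence on all of it. Choose infinitely many such hyperplanes with distinct values $\varphi(v)$. They are distinct, because $P$ and $Q$ are coprime.

Any two of them meet in a subspace of codimension $2$ contained in $\{P=Q=0\}$. Over the complex numbers this variety has codimension at least $2$, so it contains only finitely many such subspaces. Intersecting one of our hyperplanes with the others, we find that infinitely many of them contain the same subspace $\{\ell_1=\ell_2=0\}$.

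Complete $\ell_1,\ell_2$ to a basis of linear forms, and express $\varphi$ in the variables $\ell_i/\ell_2$. Its partial derivatives with respect to $\ell_i/\ell_2$, $i\ge3$, vanish on infinitely many hyperplanes $\ell_1/\ell_2=\text{const}$. Hence they vanish identically. ∎

**Consequence 6.1.** *Let $\varphi$ be any rational function with rational coefficients that is defined on $D$, without assuming H*1) *or H*2). *If it is not of the form $\Theta(\ell_1/\ell_2)$, then its gap problem is* NP*-hard or* coNP*-hard.*

*Proof.* The function is nonconstant, so *H*1) and *H*2) hold on some box inside $D$. By Theorem 6.1 its type there is not $(0,0)$, and Theorem 5.3 applies. ∎

**THEOREM 6.2.** *Let $k\ge2$ and $\varphi=\sum_{i=1}^kf_i/g_i$. Let $D\subset R^{2k}$ be a fixed rational polytope with nonempty interior on which all $g_i$ are positive. Then the gap problem for* (1.1) *is $\Sigma_2^{\rm P}$-complete, and an $\varepsilon$-optimal point can be found in time*

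$$2^{O(\varepsilon^{-(k-1)/2})}L^{O(1)}.$$

*The order of the exponent is optimal under ETH, and unconditionally in the model of Theorem* 5.2.

*Proof.* For a direction $(\dot f,\dot g)$ put

$$s_i=\dot g_i/g_i,\qquad r_i=(\dot f_i-f_is_i)/g_i.$$

These $2k$ linear forms are independent. The first and second derivatives of $\varphi$ in this direction are $\sum r_i$ and $-2\sum r_is_i$. On the hyperplane $\sum r_i=0$, the second derivative equals

$$-2\sum_{i<k}r_i(s_i-s_k).$$

Thus the type is $(k-1,k-1)$ wherever all $g_i>0$. Theorems 5.2 and 5.4 give the result. ∎

*Remark* 6.1. The same computation gives type $(1,1)$ for $\varphi=v_1/v_2+v_3$ on $v_2>0$. So adding one bilinear term to the bilinear fractional problem of [19] takes it from P to $\Sigma_2^{\rm P}$-completeness.

## 7. Sums of Bilinear Ratios with Arbitrary Positive Data

The constants in Theorem 6.2 depend on $D$. We now drop the restriction to a fixed range. Let $k\ge2$ be fixed, let $X$ and $Y$ be as before, and let $f_i,g_i$ be rational bilinear functions that are positive on $X\times Y$.

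*SRM.* Find

$$V=\max_{x\in X}H(x),\qquad\text{where }H(x)=\min_{y\in Y}\sum_{i=1}^k\frac{f_i(x,y)}{g_i(x,y)}.$$

Bilinear functions attain their extreme values at pairs of vertices. Hence we can compute a number $\omega=2^{L^{O(1)}}$ such that all $f_i$ and $g_i$ take values in $[1/\omega,\omega]$.

Here the parameter of the auxiliary problem is a function. It assigns a vector of weights to each way of dividing the target value among the $k$ ratios.

**Algorithm 2**

*Step* 1. Put $M=\lceil(3k+1)/\varepsilon\rceil$ and $\gamma=1/(2M\omega^2)$. Let $\mathcal A$ be the set of nonnegative integer vectors $a\in R^k$ with sum $M$. Let $\mathcal W$ be the set of integer powers of $1+1/M$ in $[\gamma,1]$.

*Step* 2. For every integer power $t$ of $1+1/M$ in $[\omega^{-2},k\omega^2]$ and every map $w:\mathcal A\to\mathcal W^k$, use Lemma 3.1 to solve

$$F(t,w)=\max_{x\in X}\ \min_{y\in Y}\ \min_{a\in\mathcal A}\ \sum_iw_i(a)\Big(f_i(x,y)-\frac{t(a_i-2)}M\,g_i(x,y)\Big).\tag{7.1}$$

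*Step* 3. Among the pairs with $F(t,w)\ge0$, take one with the largest $t$ and return its optimal point $x$.

**THEOREM 7.1.** *For fixed $k\ge2$ and $0<\varepsilon<1$, Algorithm* 2 *returns a point $x\in X$ with $H(x)\ge(1-\varepsilon)V$ in time $(L/\varepsilon)^{O(\varepsilon^{1-k})}$.*

*Proof.* Put $h=t/M$. We first show that for each $t\le V$ some map $w$ has $F(t,w)\ge0$.

Let $x^*$ be optimal and let $a\in\mathcal A$. The vectors with coordinates $f_i(x^*,y)-ha_ig_i(x^*,y)$, $y\in Y$, form a convex set. This set misses the open negative orthant, since $\sum ha_i=t\le H(x^*)$. By separation there is $\bar w\ge0$, with $\max_i\bar w_i=1$, such that

$$\sum_i\bar w_if_i\ge h\sum_i\bar w_ia_ig_i\quad\text{on }\{x^*\}\times Y .$$

Let $w_i(a)$ be the least element of $\mathcal W$ that is not smaller than $\bar w_i$. Then $0\le w_i(a)-\bar w_i\le\bar w_i/M+2\gamma$. At $x^*$, the sum in (7.1) is therefore at least

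$$h\sum_i\big(2\bar w_i-(w_i(a)-\bar w_i)a_i\big)g_i\ \ge\ h\Big(\sum_i\bar w_ig_i-2\gamma M\omega\Big)\ \ge\ 0 .$$

Since $V\in[k\omega^{-2},k\omega^2]$, it follows that the value chosen in Step 3 satisfies $t\ge V/(1+1/M)$.

Now let $x$ be the returned point, let $y\in Y$, and put $r_i=f_i(x,y)/g_i(x,y)$. Suppose that $\sum r_i\le h(M-3k)$. The integers $\lfloor r_i/h\rfloor+3$ then have sum at most $M$, so they can be increased to a vector $a\in\mathcal A$. For this vector $r_i<h(a_i-2)$ for all $i$, and the sum in (7.1) is negative. This contradicts $F(t,w)\ge0$. Hence

$$H(x)\ge t(1-3k/M)\ge V(1-(3k+1)/M)\ge(1-\varepsilon)V.$$

Finally, $|\mathcal A|=O(\varepsilon^{1-k})$, while $|\mathcal W|$ and the number of values of $t$ are $(L/\varepsilon)^{O(1)}$. This gives the time bound. ∎

Compared with Theorem 6.2, the exponent is squared and the base depends on the input. Both changes are necessary. We use the theorem of Chen, Huang, Kanj and Xia [3]: under ETH, the existence of an $N$-clique in a graph with $n$ vertices cannot be decided in time $\Phi(N)\,n^{o(N)}$ for any computable function $\Phi$.

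**THEOREM 7.2.** *Fix $k\ge2$ and assume ETH. For no computable function $\Phi$ is there an algorithm for SRM that finds $x\in X$ with $H(x)\ge(1-\varepsilon)V$ in time $\Phi(\varepsilon)L^{o(\varepsilon^{1-k})}$. This holds even when $Y$ is a simplex.*

*Proof.* Consider a graph on $\{1,\dots,n\}$, where $n\ge N\ge2$. Choose distinct vectors $a^1,\dots,a^N$ of $k$ positive integers, all with the same sum $M=O(N^{1/(k-1)})$. Put

$$\theta=\frac1{4k},\qquad\kappa=36^{2n},\qquad\Gamma=32k^2N^2M\kappa^3 .$$

Let $X$ consist of the tuples $(x^1,\dots,x^N)\in(\Delta_n)^N$ such that $x^j_\alpha+x^l_\beta\le1$ whenever $j\ne l$ and the vertices $\alpha,\beta$ are equal or nonadjacent. The tuple of uniform vectors belongs to $X$. Define

$$P_j=\sum_\alpha36^\alpha x^j_\alpha,\qquad Q_j=\sum_\alpha36^{-\alpha}x^j_\alpha .$$

Let $Y$ be a simplex with $2N$ vertices $(j,1)$ and $(j,2)$, $1\le j\le N$. We call each such pair a *block*. At both vertices of block $j$, start from $g_i=\Gamma^{a^j_i}$ and $r_i=a_i^j$, and make the following changes:

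- at $(j,1)$, multiply $g_2$ by $Q_j$ and add $\theta$ to $r_1$;
- at $(j,2)$, multiply $g_1$ by $P_j$ and add $\theta$ to $r_2$.

Set $f_i=r_ig_i$ at the vertices, and extend $f_i$ and $g_i$ linearly in $y$. These functions are positive and bilinear, and $L=n^{O(1)}$.

If $y$ is supported on block $j$, with weights $y_1$ and $y_2$, the objective equals

$$M+\theta\Big(\frac{y_1}{y_1+y_2P_j}+\frac{y_2}{y_1Q_j+y_2}\Big).\tag{7.2}$$

*a) A point $x\in X$ with $H(x)>M+\theta/2$ yields a clique.* Suppose that all coordinates of some $x^j$ are at most $1/2$. Then

$$P_jQ_j\ge36\sum_{\alpha>\beta}x^j_\alpha x^j_\beta=18\Big(1-\sum_\alpha(x^j_\alpha)^2\Big)\ge9 .$$

Choosing $y_2P_j=3y_1$ makes (7.2) at most $M+\theta/2$, a contradiction. So each $x^j$ has a coordinate greater than $1/2$. By the constraints of $X$, the corresponding vertices form an $N$-clique.

*b) If there is an $N$-clique, then $V\ge M+3\theta/4$.* Let $x^1,\dots,x^N$ be the unit vectors of its vertices. Then $P_jQ_j=1$, so (7.2) equals $M+\theta$ for every block and all weights.

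Take any $y\in Y$, let $\pi_j$ be the weight of block $j$, and disregard the blocks of weight zero. Renumber the blocks so that $\pi_1$ is largest. Let $s_{ij}$ be the fraction of $g_i(x,y)$ contributed by block $j$. Let $r_{ij}$ be the quotient of the contributions of block $j$ to $f_i$ and to $g_i$. Then

$$a^j_i\le r_{ij}\le a^j_i+\theta,\qquad\sum_ir_{ij}=M+\theta,\qquad\sum_js_{ij}=1,$$

and

$$\kappa^{-1}\le\frac{s_{ij}/s_{i1}}{(\pi_j/\pi_1)\,\Gamma^{a_i^j-a_i^1}}\le\kappa.\tag{7.3}$$

The objective at $(x,y)$ equals

$$M+\theta+\sum_i\sum_{j\ne1}s_{ij}(r_{ij}-r_{i1}).\tag{7.4}$$

Call a term of the double sum *lower*, *equal* or *upper* according as $a_i^j$ is less than, equal to or greater than $a_i^1$. By (7.3), a lower term has $s_{ij}\le\kappa/\Gamma$. So the lower terms total at least $-kNM\kappa/\Gamma\ge-\theta/8$. An equal term is at least $-\theta s_{ij}$, and an upper term is at least $\frac34s_{ij}$. Put $\eta=1/(8kN\kappa)$.

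If $\pi_j\le\eta\pi_1$ for all $j\ne1$, then by (7.3) the equal terms total at least $-\theta kN\kappa\eta=-\theta/8$.

Otherwise $\pi_l>\eta\pi_1$ for some $l\ne1$. Since $a^l\ne a^1$ and the two vectors have the same sum, there is an index $i$ with $a_i^l>a_i^1$. For this index, (7.3) gives

$$s_{il}\ge s_{i1}\eta\Gamma/\kappa\ge N\kappa s_{i1},$$

whereas the blocks with $a^j_i\le a^1_i$ together have share at most $N\kappa s_{i1}$. So the upper terms with this index $i$ have total share at least $1/2$, and they contribute at least $3/8$. This outweighs all the equal terms, whose total is at least $-k\theta=-1/4$.

In both cases (7.4) is at least $M+3\theta/4$, which proves b).

Finally take $\varepsilon=\theta/(8M)$, so that $(1-\varepsilon)(M+3\theta/4)>M+\theta/2$. By a) and b), a point with $H(x)\ge(1-\varepsilon)V$ exhibits an $N$-clique whenever one exists. Since $\varepsilon^{1-k}=O(N)$, an algorithm with the stated running time would contradict [3]. ∎
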